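# A Divergence Result for the Polak–Ribière Method and a Sharp Safeguard for the Solution of Nonlinear Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Polak–Ribière conjugate gradient method is in general not a regularization method under the conditions used to analyse steepest descent for nonlinear ill-posed problems. We construct a smooth operator with a strictly convex residual functional that satisfies the range invariance and tangential cone conditions globally, with arbitrarily small constants. For exact data and suitable initial guesses arbitrarily close to the solution, the residuals tend to zero while the iterates tend to infinity. We also prove that truncating the Polak–Ribière parameter to the interval between zero and $\lambda$ times the Fletcher–Reeves parameter repairs the method if and only if $\lambda\le1$. In that case, under range invariance and for initial guesses close to the solution, the discrepancy principle yields optimal rates for source exponents $0<\nu\le\frac12$.

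**Keywords:** *Nonlinear ill-posed problems, conjugate gradient methods, Polak–Ribière method, minimal error method, discrepancy principle*

**AMS subject classification:** 65J15, 65J20, 47J06, 65K10

## 1. Introduction

Let $F:\mathcal D(F)\subset X\to Y$ be a Fréchet differentiable operator between real Hilbert spaces. We consider an ill-posed equation

$$F(x)=y \tag{1.1}$$

with a solution $x^\dagger$ and data $y^\delta$ satisfying $\|y^\delta-y\|\le\delta$. A common way of speeding up the steepest descent method, for instance in inverse heat conduction [1], is to use a *conjugate gradient method*

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=s_k+\beta_kd_{k-1},\qquad s_k=-F'(x_k)^*(F(x_k)-y^\delta) \tag{1.2}$$

with $d_0=s_0$. We admit two step size rules. The first is

$$\alpha_k=\frac{\langle s_k,d_k\rangle}{\|F'(x_k)d_k\|^2}. \tag{1.3}$$

The second is the *exact line search*, which takes the smallest positive stationary point of $\alpha\mapsto\|F(x_k+\alpha d_k)-y^\delta\|^2$. The classical choices of $\beta_k$ are those of Fletcher and Reeves [4] and of Polak, Ribière and Polyak [17, 18]:

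$$\beta_k^{FR}=\frac{\|s_k\|^2}{\|s_{k-1}\|^2},\qquad \beta_k^{PR}=\frac{\langle s_k,s_k-s_{k-1}\rangle}{\|s_{k-1}\|^2}. \tag{1.4}$$

The *discrepancy principle* stops the iteration at the first index $k_*$ with

$$\|F(x_{k_*})-y^\delta\|\le\tau\delta\qquad(\tau>1). \tag{1.5}$$

For linear $F$ the two choices in (1.4) coincide and give an order optimal regularization method [15].

For $\beta_k=0$, (1.2) and (1.3) define the steepest descent method studied by Neubauer and Scherzer [16]. Put $A=F'(x^\dagger)$. For this method and for the minimal error method they obtained the rate $O(k^{-1/2})$ for exact data, provided that $x_0$ is close to $x^\dagger$, $x_0-x^\dagger\in\mathcal R(A^*)$, and $F'(x)=R_xA$ with $\|R_x-I\|\le C\|x-x^\dagger\|$. The last condition, also used for Landweber iteration [9], follows from the *range invariance condition*

$$\|(F'(x)-F'(\tilde x))h\|\le C\|x-\tilde x\|\,\|Ah\|\qquad(x,\tilde x\in\mathcal B_\rho(x^\dagger)\subset\mathcal D(F),\ h\in X), \tag{1.6}$$

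which holds in their example.

Later work covers conjugate gradients as the inner iteration of a Newton method [8, 21], Nesterov's method for convex residual functionals [12], Landweber-type methods with variable step sizes [13], and safeguarded Anderson acceleration [5]. We know of no such result for the Polak–Ribière method, which is usually preferred to the Fletcher–Reeves method in optimization. With exact line search it converges for smooth strongly convex functionals [17, 3]. Powell [20] showed that it can cycle for a nonconvex functional, with gradients bounded away from zero. The standard remedy is to use $\max\{0,\beta_k^{PR}\}$ (see [6]).

In Section 2 we show that ill-posedness causes a different failure, which neither convexity nor this remedy prevents. There is a smooth operator satisfying (1.6), with strictly convex residual functional, such that for exact data and certain $x_0$ arbitrarily close to $x^\dagger$

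$$F(x_k)\to y,\qquad \|x_k-x^\dagger\|\to\infty$$

under both step size rules. No stopping rule can then make the method a regularization method.

In Section 3 we determine which of the truncations

$$\beta_k=\max\{0,\min\{\beta_k^{PR},\lambda\beta_k^{FR}\}\}\qquad(\lambda\ge0) \tag{1.7}$$

are safe. The case $\lambda=1$ is known in optimization [11]. We prove that, locally under (1.6), the rule (1.7) gives a regularization method exactly when $\lambda\le1$. It then has the optimal rate $O(\delta^{2\nu/(2\nu+1)})$ under the source condition

$$x_0-x^\dagger\in\mathcal R((A^*A)^\nu)\qquad\left(0<\nu\le\tfrac12\right). \tag{1.8}$$

Section 4 applies this to a parameter estimation problem.

## 2. A divergence result

The construction starts from a long planar spiral along which the residual hardly decreases. While the iterates follow it, their momentum carries a weakly determined coordinate far from the solution. One additional, strongly determined coordinate makes the Polak–Ribière formula reproduce the spiral. The process is then repeated on ever smaller singular values. Slow conjugate gradient trajectories for quadratic functionals go back to Crowder and Wolfe [2] and Powell [19].

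We identify $\mathbb R^2$ with $\mathbb C$ and put $D=\operatorname{diag}(1,2)$ and $w_0=(1,-1)/\sqrt2$. Given $b_0=0$ and $b_k>0$ for $k\ge1$, define

$$\begin{gathered}u_k=Dw_k,\qquad f_k=|u_k|^2,\qquad g_k=-Du_k,\\ p_k=\frac{g_k}{|g_k|^2}+b_kp_{k-1},\qquad a_k=|Dp_k|^{-2},\qquad w_{k+1}=w_k+a_kp_k.\end{gathered} \tag{2.1}$$

As long as the points are nonzero, induction gives $\langle g_k,p_k\rangle=1$ and $\langle g_{k+1},p_k\rangle=0$. Hence there are angles $|\phi_k|<\pi/2$ such that

$$\begin{gathered}u_{k+1}=\cos\phi_k\,e^{i\phi_k}u_k,\qquad a_kDp_k=i\tan\phi_k\,u_{k+1},\\ f_k-f_{k+1}=a_k=f_k\sin^2\phi_k,\qquad |p_k|^2=|g_k|^{-2}+b_k^2|p_{k-1}|^2.\end{gathered} \tag{2.2}$$

We write $B_k=b_1\cdots b_k$ and $B_0=1$. The symbol $\asymp$ means that the quotient of both sides lies between two positive constants.

**Lemma 2.1.** *For every $b>1$ there are $b_k\in(1,b]$, $k\ge1$, with $b_k-1=O(1/k)$ such that $\inf f_k>0$, all $\phi_k$ are positive, and*

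$$B_k\asymp|p_k|\asymp(k+1)^{0.55},\qquad \phi_k^2\asymp a_k\asymp(k+1)^{-1.1}.$$

**Proof.** Direct calculation gives $w_1\ne0$ and $\phi_0>0$. Put $\mu_0=0$ and $\mu_k=|g_k|^2\langle Dp_k,Dp_{k-1}\rangle$. From $a_kD^2p_k=g_k-g_{k+1}$ and $\langle g_{k+1},p_k\rangle=0$ we get $\langle g_{k+1},g_k\rangle=a_kb_k\mu_k$, and therefore

$$\mu_{k+1}=b_k\mu_k+(b_{k+1}-1)|g_{k+1}|^2/a_k .$$

If $b_k>1$ for all $k\ge1$, then $\mu_k>0$ for $k\ge1$. Since $Dp_{k-1}\perp u_k$, this excludes $u_{k+1}=0$. By (2.2) it also shows that $\phi_k$ has the sign of $\phi_{k-1}$.

First let $b_k=b$ for all $k\ge1$. Then $\mu_k$ grows at least geometrically, and $|p_{k-1}|\le|p_k|$ gives $a_k/f_k\le8/\mu_k$. Thus $f_k$ has a positive limit $f_*$.

Now keep $b_k=b$ for $k\le k_0$ and take $b_k=(k/(k-1))^{0.55}$ for $k>k_0$. Since $a_k\le|p_0|^{-2}B_k^{-2}$, we have $\sum_{k>k_0}a_k=O(k_0b^{-2k_0})$. For large $k_0$ it follows that $b_k\le b$ and $\inf f_k\ge f_*/2$. Finally,

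$$|p_k|^2B_k^{-2}=\sum_{j\le k}|g_j|^{-2}B_j^{-2}\asymp1,$$

which implies the remaining assertions ■

Let $E=\mathbb R^2\times\mathbb R\times\mathbb R^2$, with elements $(w,\xi,z)$ whose components we indicate by superscripts. We fix a smooth function $\chi$ with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. The next proposition provides one cycle in which the error doubles.

**Proposition 2.2.** *Let $\lambda>1$. There is an annulus $K=\{c_0\le|w|\le1/c_0\}$ with the following property. For every $\eta>0$ there are $\sigma,t\in(0,\eta)$ and $Q\in C^\infty(\mathbb R^2,E)$, supported in $K$, with*

$$\|Q\|_{C^2}+t^{-1}\|Q^\xi\|_{C^2}\le\eta,$$

*such that the Polak–Ribière method with step size (1.3), applied to*

$$G(w,\xi,z):=(Dw,\ \xi/t,\ \sigma Dz)+Q(w)=0,$$

*leads from $x_0=(w_0,0,0)$ to $x_m=(0,0,2w_0)$ for some $m$. Moreover, with $H_l=x_{l+1}-x_l$:*

*(i) $x_l^w\in K$, $|x_l^\xi|\le\eta$, $|x_l^z|\le3$ and $\alpha_l>0$ for $0\le l<m$;*

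*(ii) $\langle s_l,H_{l-1}\rangle=0$ and $0\le\beta_l^{PR}\le\lambda\beta_l^{FR}$ for $0<l<m$;*

*(iii) $H_{m-1}^\xi=0$, $H_{m-1}^z=0$ and $\langle s_0^w,s_{m-1}^z\rangle=2\sigma^2\|s_0\|^2$.*

**Proof.** We first construct the points $x_l$ and the vectors $s_l$, and then fit $Q$ to them. Fix $b\in(1,\lambda)$ and the spiral of Lemma 2.1. We choose a large integer $N$ and afterwards a small $t$. Constants depend only on this spiral, except those in $O_N$, which may also depend on $N$. The symbol $o(1)$ refers to $N\to\infty$.

*Step 1: A coarse polygon.* Since $\sum\phi_k=\infty$, there are arbitrarily large $N$ with

$$\arg u_N=-\pi/4+N^{-0.35}+O(N^{-0.55})\pmod{2\pi}.$$

We keep $w_0,\dots,w_N$ and redefine the next step by

$$u_{N+1}=\tfrac{1+i}2u_N,\qquad a_N=a_{N+1}=f_{N+1}=f_N/2,\qquad p_N=(w_{N+1}-w_N)/a_N .$$

Then (2.1) and (2.2) hold for $k=N$ with $\phi_N=\pi/4$ and $b_N=\langle p_N,p_{N-1}\rangle/|p_{N-1}|^2$. The directions of $p_{N-1}$ and $p_N$ tend to those of $(2,1)$ and $(0,1)$. Hence $b_N\asymp N^{-0.55}$, and the new value of $B_N$ satisfies $B_N\asymp1$. Furthermore,

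$$-\langle w_{N+1},a_Np_N\rangle=\tfrac38f_{N+1}\sin(2\arg u_{N+1})\asymp N^{-0.35}. \tag{2.3}$$

Put $z_k=\psi\sum_{j<k}a_jB_j$, where $\psi\asymp N^{-0.45}$ is determined by $z_{N+1}=2$. Define

$$P_k=(w_k,0,z_kw_0)\quad(0\le k\le N+1),\qquad P_{N+2}=(0,0,2w_0),\qquad h_k=P_{k+1}-P_k .$$

Let $h_k^\perp$ be the component of $h_k$ orthogonal to $h_{k-1}$, with $h_0^\perp=h_0$, and put $\bar T_k=a_kh_k^\perp/\|h_k^\perp\|^2$. By (2.1),

$$\frac{h_k}{a_k}=\frac{(g_k,0,0)}{|g_k|^2}+b_k\frac{h_{k-1}}{a_{k-1}}\qquad(1\le k\le N).$$

By (2.3), $h_{N+1}^\perp=h_{N+1}-b_{N+1}h_N$ with a number $b_{N+1}\asymp N^{-0.35}$. Since $w_{N+1}$ approaches the first coordinate axis, we obtain

$$\begin{aligned}\bar T_0&=(g_0+o(1),\,0,\,O(N^{-0.45})),\\ \bar T_k&=(g_k,0,0)\qquad(1\le k\le N),\\ \bar T_{N+1}&=(g_{N+1}+o(1),\,0,\,-\kappa w_0),\qquad \kappa\asymp N^{-0.8}.\end{aligned} \tag{2.4}$$

*Step 2: Splitting the steps.* For $0\le k\le N$ put

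$$\theta_k=\frac1{1+f_{k+1}},\qquad P_k'=P_k+\theta_kh_k=(w_k',0,z_k'w_0),\qquad g_k'=-D^2w_k',$$

$$v_k=\big(\theta_k(1-\theta_k)a_k-t^2|g_k'|^2\big)^{1/2},\qquad T_{2k+1}=(g_k',\,-v_k/t,\,0).$$

With $m=2N+3$, the iterates will be

$$x_{2k}=P_k\quad(k\le N+1),\qquad x_{2k+1}=P_k'-t^2T_{2k+1}\quad(k\le N),\qquad x_m=P_{N+2}.$$

Since $\langle h_k,T_{2k+1}\rangle=(1-\theta_k)a_k$, the choice of $v_k$ gives

$$T_{2k+1}\perp H_{2k},\qquad H_{2k+1}=\frac{t^2}{\theta_k}T_{2k+1}+\frac{1-\theta_k}{\theta_k}H_{2k},\qquad \langle H_{2k+1},T_{2k+1}\rangle=(1-\theta_k)a_k .$$

Set $\theta_{N+1}=1$. For $k\le N+1$ define $T_{2k}=\theta_ka_kH_{2k}^\perp/\|H_{2k}^\perp\|^2$, where $H_{2k}^\perp$ is the component of $H_{2k}$ orthogonal to $H_{2k-1}$, and $H_0^\perp=H_0$. Then $\langle H_{2k},T_{2k}\rangle=\theta_ka_k$ and

$$T_{2k}=\bar T_k+\big(O_N(t^2),\,O_N(t),\,O_N(t^2)\big).$$

We claim that

$$\varrho_l:=\frac{\langle H_l,T_{l-1}\rangle}{\langle H_l,T_l\rangle}=1+O_N(t^2)\qquad(0<l<m). \tag{2.5}$$

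For $l=2k+1$ this follows from $\langle h_k,\bar T_k\rangle=a_k$. For $l=2N+2$ it follows from $\langle-w_{N+1},g_N'\rangle=f_{N+1}$. For $l=2k$ with $1\le k\le N$ we use $g_{k-1}'=g_k+(1-\theta_{k-1})a_{k-1}D^2p_{k-1}$ and (2.2) to obtain

$$\langle H_{2k},T_{2k-1}\rangle=\theta_ka_k+\theta_k(1-\theta_{k-1})\sqrt{a_ka_{k-1}}\cos\phi_k-v_kv_{k-1}+O_N(t^2).$$

The two middle terms cancel up to $O_N(t^2)$, because $\theta_k(1-\theta_{k-1})\cos^2\phi_k=(1-\theta_k)\theta_{k-1}$. This proves (2.5).

Now define $s_l=\varrho_1\cdots\varrho_lT_l$. By construction $s_l\perp H_{l-1}$ and $H_l=\alpha_ld_l$, where $\alpha_l>0$, $d_0=s_0$ and $d_l=s_l+\beta_ld_{l-1}$ for some $\beta_l\in\mathbb R$. The definition of $\varrho_l$ gives

$$0=\langle d_l,s_l-s_{l-1}\rangle=\langle s_l,s_l-s_{l-1}\rangle-\beta_l\|s_{l-1}\|^2,$$

so $\beta_l=\beta_l^{PR}$.

As $t\to0$, the vector $d_l/\|s_l\|^2=H_l/\langle s_l,H_l\rangle$ tends to $h_k/a_k$ for $l\in\{2k,2k+1\}$. Hence $\beta_l/\beta_l^{FR}$ tends to $b_k\in(0,b]$ for $l=2k$ and to $1$ for odd $l$. This gives (ii). We define $\sigma$ by the identity in (iii). By (2.4) and $\langle g_0,w_0\rangle<0$, this is possible and $\sigma\asymp N^{-0.4}$.

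*Step 3: Separation of the nodes.* Consider the nodes $w_0,w_0',w_1,\dots,w_N',w_{N+1}$. For $k<N$, passing from $w_k$ or $w_k'$ to the next node increases $\arg Dw$ by an amount $\asymp(k+1)^{-0.55}$ and decreases $|Dw|^2$ by an amount $\asymp(k+1)^{-1.1}$.

For large $k$, nodes within a small multiple of $k^{0.55}$ positions are therefore separated by their arguments, and all others by their moduli. In both cases the distance is at least a constant times $k^{-0.55}$. The first finitely many nodes and the last two are separated from all others by their moduli.

Thus the nodes are centres of pairwise disjoint discs of radii $\rho_l$, $0\le l<m$. For the three *outer* nodes $w_0,w_N',w_{N+1}$ we have $\rho_l\asymp1$. For the remaining *inner* nodes $w_k,w_k'$ we have $\rho_l\asymp(k+1)^{-0.55}$. After shrinking the radii by a fixed factor, the discs lie in a fixed annulus and remain disjoint when their centres are moved to $x_l^w$.

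We next construct a smooth function $Z$, supported in a slightly larger fixed annulus $K$, with $Z(w_k)=z_k$ and $Z(w_k')=z_k'$ at the inner nodes and

$$\|Z\|_{C^1}=O(N^{0.1}),\qquad \|Z\|_{C^2}=O(N^{0.2}). \tag{2.6}$$

Interpolate the pairs $(f_k,z_k)$, $0\le k\le N$, piecewise linearly, and extend the first and last pieces affinely. The slopes are $-\psi B_k=O(N^{0.1})$. At each interior knot blend the two adjacent affine functions with a smooth cutoff on a scale $\asymp a_k$. This preserves the value at the knot and gives second derivatives of size

$$O\big(\psi B_k/(ka_k)\big)=O(N^{0.2}).$$

Evaluate the resulting function at $|Dw|^2$ and multiply by a fixed cutoff that equals one on the discs. At an inner node $w_k'$ the value is wrong by $O(\psi B_ka_k)$. A bump on the corresponding disc corrects this and has $C^2$-norm $O(\psi B_k)$. This proves (2.6).

*Step 4: The operator.* Put

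$$G_0(w,\xi,z)=\big(Dw,\ \xi/t,\ \sigma D(z-Z(w)w_0)\big).$$

As $t\to0$, the quantities $|DH_l^w|^2+|H_l^\xi/t|^2$ and $\langle s_l,H_l\rangle$ have the same limit, namely $\theta_ka_k$ for $l=2k$ and $(1-\theta_k)a_k$ for $l=2k+1$. Since $|H_l^z|=O(|H_l^w|)$, estimate (2.6) shows that for small $t$

$$\|G_0'(x_l)H_l\|^2=\langle s_l,H_l\rangle\big(1+O(N^{-0.6})\big).$$

At an inner node $w$, let $\pi_l$ be the orthogonal projection of $\mathbb R^2$ onto the line through $iDw$. At an outer node let $\pi_l=I$. By (2.2) and $\inf f_k>0$ we have $|\pi_lDH_l^w|^2\asymp\langle s_l,H_l\rangle$. Hence there is $\epsilon_l=O(N^{-0.6})$ with

$$\|G_0'(x_l)H_l\|^2+(2\epsilon_l+\epsilon_l^2)|\pi_lDH_l^w|^2=\langle s_l,H_l\rangle. \tag{2.7}$$

Define

$$r_l=-\Big((I+\epsilon_l\pi_l)^{-1}D^{-1}\big(s_l^w+\langle w_0,s_l^z\rangle\nabla Z(x_l^w)\big),\ \ ts_l^\xi,\ \ \sigma^{-1}D^{-1}s_l^z\Big),\qquad \Delta_l=r_l-G_0(x_l),$$

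and

$$G(w,\xi,z)=G_0(w,\xi,z)+\sum_{l<m}\chi\Big(\frac{|w-x_l^w|}{\rho_l}\Big)\Big(\Delta_l+\big(\epsilon_l\pi_lD(w-x_l^w),0,0\big)\Big).$$

Then $G(x_l)=r_l$ and $-G'(x_l)^*r_l=s_l$. By (2.7), $\|G'(x_l)H_l\|^2=\langle s_l,H_l\rangle$, which is (1.3). So the $x_l$ are the Polak–Ribière iterates for $G$, and (i)–(iii) hold for small $t$.

The perturbation $Q$ depends only on $w$, and it remains to estimate it.

- The term containing $Z$ has $C^2$-norm $O(\sigma N^{0.2})=O(N^{-0.2})$.
- The terms containing $\epsilon_l$ have disjoint supports and $C^2$-norms $O(\epsilon_l/\rho_l)=O(N^{-0.05})$.
- At an inner node $w$ we have $s_l^w\to-D^2w$ and $s_l^z\to0$ as $t\to0$. Since $\pi_lDw=0$ and $Z$ interpolates there, the $w$- and $z$-components of $\Delta_l$ tend to zero as $t\to0$.
- At an outer node, (2.4) and (2.6) give $\Delta_l^w=o(1)$ and $\Delta_l^z=O(N^{-0.05})$ for small $t$, while $\rho_l\asymp1$.
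- At all nodes, (2.5) gives $\Delta_l^\xi=O_N(t^2)$. Hence $t^{-1}\|Q^\xi\|_{C^2}=O_N(t)$.

Choosing first $N$ large and then $t$ small completes the proof ■

We now join infinitely many cycles.

**Theorem 2.3.** *Let $0<\varepsilon<1$ and $\lambda>1$. There is an operator $F\in C^\infty(\ell^2,\ell^2)$ with $F(0)=0$ and with bounded derivatives of all orders such that $A=F'(0)$ is compact and injective and, for all $x,\tilde x,h$,*

$$\|(F'(x)-F'(\tilde x))h\|\le\varepsilon\min\{1,\|x-\tilde x\|\}\,\|Ah\|, \tag{2.8}$$

$$(1-\varepsilon)\|Ah\|^2\le J''(x)(h,h)\le(1+\varepsilon)\|Ah\|^2,\qquad J=\tfrac12\|F\|^2. \tag{2.9}$$

*Every neighbourhood of the unique solution $x^\dagger=0$ of $F(x)=0$ contains an initial guess $x_0\in\bigcap_{\nu>0}\mathcal R((A^*A)^\nu)$ with the following property. For exact data, the Polak–Ribière method produces the same iterates with (1.3) and with exact line search, and*

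$$F(x_k)\to0,\qquad \|x_k\|\to\infty,\qquad \inf_k\|x_k\|>0,\qquad 0\le\beta_k^{PR}\le\lambda\beta_k^{FR}.$$

**Proof.** We first construct an operator for a single initial guess of norm one. Apply Proposition 2.2 with a small $\eta$. In this proof $c$ depends only on $c_0$ and $\chi$.

Write the elements of $\ell^2$ as $x=(w_{(j)},\xi_{(j)})_{j\ge0}$ with $w_{(j)}\in\mathbb R^2$ and $\xi_{(j)}\in\mathbb R$, and put $w_{(-1)}=0$. Define

$$Ax=\big(\sigma^jDw_{(j)},\ \sigma^j\xi_{(j)}/t\big)_{j\ge0},\qquad \Pi_jx=(w_{(j)},\xi_{(j)},w_{(j+1)})\in E,$$

$$F_j(x)=(2\sigma)^j\,\chi\Big(\frac{3\,|(w_{(j-1)},\xi_{(j)},\sigma w_{(j+1)})|}{2^jc_0}\Big)\,\Pi_j^*Q(2^{-j}w_{(j)}),\qquad F=A+\sum_{j\ge0}F_j .$$

The operator $F$ is smooth, has bounded derivatives, and equals $A$ near zero. The supports of $F_j$ and $F_{j+1}$ are disjoint. The ranges of $F_j$ and $F_{j'}$ are orthogonal if $|j-j'|\ge2$.

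Let $|x|_j=|(w_{(j-1)},w_{(j)},\xi_{(j)},\sigma w_{(j+1)})|$. Then $|h|_j\le\|h\|$ and $\sum_j\sigma^{2j}|h|_j^2\le3\|Ah\|^2$. Moreover,

$$\|F_j'(x)h\|\le c\eta\sigma^j|h|_j,\qquad \|F_j''(x)(\tilde h,h)\|\le c\eta\sigma^j2^{-j}|\tilde h|_j|h|_j,$$

and the $\xi_{(j)}$-component of $F_j''$ satisfies the second bound with an additional factor $t$. Summation gives

$$\|(F'(x)-A)h\|\le c\eta\|Ah\|,\qquad \|F''(x)(\tilde h,h)\|\le c\eta\|\tilde h\|\,\|Ah\| .$$

On the support of $F_j$, the $w$- and $z$-components of $\Pi_jF(x)$ are bounded by $c(2\sigma)^j$, and its $\xi$-component by $c(2\sigma)^j/t$. Hence

$$|\langle F(x),F''(x)(h,h)\rangle|\le c\eta\sum_j\sigma^{2j}|h|_j^2\le c\eta\|Ah\|^2 .$$

For small $\eta$ this proves (2.8) and (2.9). In particular, $J$ is strictly convex.

Let $x_l,s_l$ be as in Proposition 2.2, and consider the points

$$\hat x_{jm+l}=2^j\Pi_j^*x_l\qquad(j\ge0,\ 0\le l<m).$$

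By (i), near $\hat x_{jm+l}$ all $F_{j'}$ with $j'\ne j$ vanish and the cutoff in $F_j$ equals one. Consequently

$$F(\hat x_{jm+l})=(2\sigma)^j\Pi_j^*G(x_l),\qquad \hat s_{jm+l}=(2\sigma^2)^j\Pi_j^*s_l ,$$

and each group of $m$ steps is a rescaled copy of the cycle. The groups fit together, because $2^j\Pi_j^*x_m=2^{j+1}\Pi_{j+1}^*x_0$.

At a junction $k=(j+1)m$, property (iii) gives

$$\langle\hat s_k,\hat x_k-\hat x_{k-1}\rangle=0,\qquad \langle\hat s_k,\hat s_{k-1}\rangle=\|\hat s_k\|^2 .$$

Thus $\beta_k^{PR}=0$, and the method begins the next cycle with a steepest descent step, as required. So $(\hat x_k)$ is the Polak–Ribière sequence for (1.3). Every step ends at a stationary point on its search line, so by strict convexity it is also an exact line search step. Finally, $\|\hat x_{jm+l}\|\ge c_02^j$ and $F(\hat x_k)\to0$.

To obtain initial guesses tending to zero, let $F^{[n]}$, $n\ge1$, be the operator just constructed for $2^{-n}\varepsilon$ in place of $\varepsilon$. Take the direct sum of the operators

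$$x\mapsto\Lambda_nF^{[n]}(2^nx),$$

with $\Lambda_n>0$ so small that the first $n$ derivatives of the $n$-th summand are bounded by $2^{-n}$. The sum is smooth with bounded derivatives, satisfies (2.8) and (2.9), and has a compact injective derivative at zero. An iteration started at $2^{-n}\hat x_0$ in the $n$-th summand stays there and produces the points $2^{-n}\hat x_k$. Each of these initial guesses is a combination of two singular vectors of $A$, and hence satisfies every source condition ■

Estimate (2.8) implies (1.6) and the global tangential cone condition

$$\|F(x)-F(\tilde x)-F'(x)(x-\tilde x)\|\le\frac\varepsilon{1-\varepsilon}\|F(x)-F(\tilde x)\|.$$

Since $y^\delta=y$ is admissible for every $\delta$ and $\inf_k\|x_k-x^\dagger\|>0$, no stopping rule yields convergence as $\delta\to0$. The same trajectory is generated by $\max\{0,\beta_k^{PR}\}$. It is also generated by every formula that reduces to $\beta_k^{PR}$ under exact line search, such as that of Hestenes and Stiefel.

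Theorem 2.3 is a worst case result. It says nothing about typical initial guesses, and the source elements in the example are not claimed to be small.

## 3. A convergence rate result

We now consider (1.2), with either step size rule and arbitrary parameters

$$0\le\beta_k\le\beta_k^{FR}. \tag{3.1}$$

Let $\delta>0$, $e_k=x_k-x^\dagger$, $r_k=F(x_k)-y^\delta$ and $f_k=\|r_k\|^2$. We assume (1.6) and

$$C\rho\le\tfrac12,\qquad \|e_0\|\le\varepsilon_0\rho, \tag{3.2}$$

where $\varepsilon_0>0$ is sufficiently small in terms of $\tau$. All constants $c$ in this section depend only on $\tau$.

We compare the iterates with an auxiliary sequence that takes damped minimal error steps. Such a sequence was used for linear conjugate gradients by Karimi and Vavasis [14]. We then bound its source elements, following the idea of Gilyazov [7] and of [16]. Approximate source conditions are used as in [10].

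Integrating (1.6) gives $\|Ae_k\|\le\frac43(\|r_k\|+\delta)$ for $x_k\in\mathcal B_\rho(x^\dagger)$. If also $\|r_k\|\ge\delta$, it gives

$$\|F'(x_k)e_k-r_k\|\le\delta+2C\|e_k\|\|r_k\|,\qquad \|R_{x_k}^*r_k-Ae_k\|\le\delta+3C\|e_k\|\|r_k\|. \tag{3.3}$$

We normalize the directions by $p_k=d_k/\|s_k\|^2$ and $a_k=\alpha_k\|s_k\|^2$, so that

$$p_k=\frac{s_k}{\|s_k\|^2}+b_kp_{k-1},\qquad x_{k+1}=x_k+a_kp_k,\qquad b_k\in[0,1],\quad b_0=0.$$

Put $\vartheta_k=\langle s_{k+1},p_k\rangle$, $\kappa=\frac12(1-1/\tau)^2$ and $\eta=\kappa/48$.

**Proposition 3.1.** *Let (1.6), (3.1) and (3.2) hold. Then every step with $k<k_*$ is well defined, ends in $\mathcal B_\rho(x^\dagger)$, and satisfies*

$$|\vartheta_k|\le\eta,\qquad 0<a_k\le(1+2\eta)(f_k-f_{k+1}),\qquad c\|A\|^2a_k\|p_k\|^2\ge1. \tag{3.4}$$

*For fixed $n<k_*$ define*

$$\varphi_n=f_n-\delta^2,\qquad \varphi_k=a_k+b_{k+1}\varphi_{k+1}\quad(k<n),\qquad \gamma_k=\varphi_k/\|s_k\|^2,$$

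*and let $\zeta_0=e_0$, $\zeta_{k+1}=\zeta_k+\gamma_ks_k$. Then, for $k\le n$,*

$$\zeta_k=e_k+b_k\varphi_kp_{k-1},\qquad \zeta_{k+1}=e_k+\varphi_kp_k, \tag{3.5}$$

$$\|\zeta_{k+1}\|^2+\kappa\gamma_kf_k\le\|\zeta_k\|^2. \tag{3.6}$$

**Proof.** Suppose that the assertions on the steps hold for $k<n$ and that $\|r_n\|>\tau\delta$. Should $s_n$ vanish, put $b_n=0$; this case is excluded below. Backward induction gives

$$0<\varphi_k\le(1+2\eta)(f_k-\delta^2).$$

We proceed by induction on $k\le n$, assuming $\|e_k\|,\|\zeta_k\|\le\|e_0\|$ and the first identity in (3.5). For $\varepsilon_0\le\eta$, estimate (3.3) yields

$$\langle e_k,s_k\rangle\le-(1-\eta)f_k+\delta\|r_k\|<0. \tag{3.7}$$

Thus $s_k\neq0$, and the second identity in (3.5) follows. Moreover,

$$\begin{aligned}\|\zeta_{k+1}\|^2-\|\zeta_k\|^2&=\gamma_k\big(2\langle e_k,s_k\rangle+\varphi_k(1+2b_k\vartheta_{k-1})\big)\\&\le\gamma_k\big(8\eta f_k-(\|r_k\|-\delta)^2\big)\le-\kappa\gamma_kf_k .\end{aligned}$$

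For $k<n$, the first identity in (3.5) holds at $k+1$ by the definition of $\varphi_k$. Also,

$$e_{k+1}=e_k+\frac{a_k}{\varphi_k}(\zeta_{k+1}-e_k) \tag{3.8}$$

is a convex combination. This closes the inner induction.

It remains to verify step $n$. By (3.5) we have $f_n\|p_n\|\le c\|e_0\|$. Put

$$q=\|F'(x_n)p_n\|,\qquad \ell=\langle s_n,p_n\rangle=1+b_n\vartheta_{n-1},\qquad \bar a=\ell/q^2 .$$

Then $\frac12\le\ell\le\|r_n\|q$. For $0\le t\le2\bar a$ we therefore have $t\|p_n\|\le c\|e_0\|$ and $tq\le2\|r_n\|$. In particular, $x_n+tp_n\in\mathcal B_\rho(x^\dagger)$.

For $\Phi(t)=\frac12\|F(x_n+tp_n)-y^\delta\|^2$, condition (1.6) gives on this interval

$$|\Phi'(t)+\ell-tq^2|\le cCt\|p_n\|\,q\,\|r_n\|\le cCtq^2f_n\|p_n\|\le c\varepsilon_0tq^2 .$$

Hence both step size rules give $a_n=\bar a(1+O(\varepsilon_0))$, and

$$\vartheta_n=-\Phi'(a_n)=O(\varepsilon_0),\qquad f_n-f_{n+1}=\ell a_n(1+O(\varepsilon_0)).$$

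Since $\ell\ge1-\eta$ and $q\le\frac32\|A\|\|p_n\|$, we obtain (3.4) for small $\varepsilon_0$ ■

Note that $a_n\le c\varphi_n$ and that (3.8) also holds for $k=n$. Put $t_k=\sum_{j<k}\gamma_j$. Since

$$\|p_k\|^2=b_k^2\|p_{k-1}\|^2+(1+2b_k\vartheta_{k-1})\|s_k\|^{-2},$$

we have $\varphi_k\|p_k\|^2\le b_k\varphi_k\|p_{k-1}\|^2+2\gamma_k$, where $b_k\varphi_k=\varphi_{k-1}-a_{k-1}$ for $k\ge1$. Summation, (3.4) and (3.5) give

$$\|\zeta_k-e_k\|^2\le4f_kt_k\quad(k\le n),\qquad n+1\le c\|A\|^2t_{n+1}. \tag{3.9}$$

By (3.6), $\kappa\delta^2t_{n+1}\le\|e_0\|^2$, so $k_*$ is finite. From now on let $k_*\ge1$ and $n=k_*-1$.

Fix any decomposition $e_0=u+A^*v$ and put $\Omega^2=\|u\|^2+\delta\|v\|$. Define

$$v_0=v,\qquad v_{k+1}=v_k-\gamma_kR_{x_k}^*r_k,$$

so that $\zeta_k=u+A^*v_k$.

**Lemma 3.2.** *Under the assumptions of Proposition 3.1 there is $\Theta\ge\tau$, depending only on $\tau$, such that the first index $m\le k_*$ with $\|r_m\|\le\Theta\delta$ satisfies*

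$$\delta\max_{k\le m}\|v_k\|+\delta^2t_m\le c\Omega^2 .$$

**Proof.** The case $m=0$ is trivial. Let $\Theta\ge1/\eta$. Until $\Theta$ is fixed, the constants do not depend on it. Put

$$W=\max_{k\le m}\|v_k\|,\qquad S_l=\sum_{k<l}\gamma_k\|\zeta_k\|^2,\qquad S=S_m .$$

Interchanging the order of summation and using (3.6), we get

$$\sum_{k<l}\gamma_kf_kt_{k+1}=\sum_{j<l}\gamma_j\sum_{j\le k<l}\gamma_kf_k\le S_l/\kappa\qquad(l\le m). \tag{3.10}$$

Together with (3.9) and the monotonicity of $f_k$, this implies

$$\sum_{k<m}\gamma_k\|e_k\|^2\le cS,\qquad \|r_{m-1}\|t_m\le c\sqrt S. \tag{3.11}$$

Let $q_k=\langle\zeta_{k+1},p_k\rangle$. For $k<m$, estimate (3.7) gives $\langle e_k,s_k\rangle\le-(1-4\eta)\varphi_k$. Hence

$$q_k=b_kq_{k-1}+\frac{\langle e_k,s_k\rangle+\varphi_k(1+2b_k\vartheta_{k-1})}{\|s_k\|^2}\le b_kq_{k-1}+6\eta\gamma_k,$$

so $q_k\le6\eta t_{k+1}$. By (3.5),

$$\langle\zeta_k+\zeta_{k+1},e_k\rangle\ge\|\zeta_k\|^2-24\eta f_kt_{k+1}.$$

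On the other hand, (3.3) yields

$$\|v_{k+1}\|^2-\|v_k\|^2\le-\gamma_k\langle\zeta_k+\zeta_{k+1}-2u,e_k\rangle+2W\gamma_k\big(\delta+3C\|e_k\|\|r_k\|\big).$$

We sum over $k<l$ and use (3.10), (3.11), $\sum\gamma_kf_k\le\|e_0\|^2/\kappa$ and $\delta<\|r_{m-1}\|/\Theta$. For every $l\le m$ this gives

$$\|v_l\|^2+\tfrac12S_l\le\|v\|^2+c\|u\|\sqrt{t_mS}+c(\Theta^{-1}+\varepsilon_0)W\sqrt S .$$

For large $\Theta$ and small $\varepsilon_0$ we conclude that $W^2+S\le c(\|v\|^2+\|u\|^2t_m)$. By (3.11), $\delta t_m\le c\sqrt S$. It follows that $W+\sqrt S\le c(\|v\|+\|u\|^2/\delta)$, which proves the assertion ■

**Theorem 3.3.** *For every $\tau>1$ there are $\varepsilon_0,c>0$ such that the following holds. Let (1.6) and (3.2) be satisfied, and let the iterates be given by (1.2) and (3.1), with step size (1.3) or exact line search. Then the discrepancy principle (1.5) stops the iteration, and*

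$$\|x_{k_*}-x^\dagger\|\le c\,\omega(\delta),\qquad k_*\le c\|A\|^2\frac{\omega(\delta)^2}{\delta^2},$$

*where*

$$\omega(\delta)^2=\inf_{v\in Y}\big(\|x_0-x^\dagger-A^*v\|^2+\delta\|v\|\big).$$

*In particular, $x_{k_*}\to x^\dagger$ as $\delta\to0$ if $x_0-x^\dagger\in\mathcal N(A)^\perp$. Under the source condition (1.8),*

$$\|x_{k_*}-x^\dagger\|=O\big(\delta^{2\nu/(2\nu+1)}\big),\qquad k_*=O\big(\delta^{-2/(2\nu+1)}\big).$$

**Proof.** If $k_*=0$, then $\|e_0\|^2\le\|u\|\|e_0\|+c\delta\|v\|$, and so $\|e_0\|\le c\Omega$.

Otherwise let $m$ be as in Lemma 3.2. By (3.8), $e_m$ is an affine combination of $\zeta_0,\dots,\zeta_m$, and the absolute values of the coefficients sum to at most $c$. Thus $e_m=u+A^*\tilde v$ with $\delta\|\tilde v\|\le c\Omega^2$. Since $\|Ae_m\|\le c\delta$, we obtain

$$\|e_m\|^2\le\|u\|\|e_m\|+c\Omega^2,$$

and hence $\|e_m\|\le c\Omega$.

If $m<k_*$, then (3.9) and Lemma 3.2 also give $\|\zeta_m\|\le c\Omega$. From (3.6) and (3.8) it follows that

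$$\|e_{k_*}\|\le c\Omega,\qquad \kappa\delta^2(t_{k_*}-t_m)\le c\Omega^2 .$$

Whether or not $m=k_*$, we therefore have $\|e_{k_*}\|\le c\Omega$ and $\delta^2t_{k_*}\le c\Omega^2$. Using (3.9) and taking the infimum over $v$ proves both estimates.

If $e_0\in\mathcal N(A)^\perp=\overline{\mathcal R(A^*)}$, then $\omega(\delta)\to0$. Under (1.8), let $u$ be the spectral part of $e_0$ belonging to the spectrum of $A^*A$ in $[0,\mu]$. Then $\|u\|=O(\mu^\nu)$, and $v$ can be chosen with $\|v\|=O(\mu^{\nu-1/2})$. The choice $\mu=\delta^{2/(2\nu+1)}$ gives the rates ■

No smallness of the source element is required. For exact data we may apply the theorem with $\delta=\|r_k\|/\tau$, which gives $\|x_k-x^\dagger\|=O(k^{-\nu})$ under (1.8). The bound on $k_*$ is of the same order as for Landweber iteration; we do not claim acceleration for the whole class (3.1).

Theorems 2.3 and 3.3 together give the exact threshold.

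**Corollary 3.4.** *Let $\tau>1$, and consider (1.2) with the parameter (1.7), either step size rule, and the stopping rule (1.5). This method is a regularization method for every $F$ satisfying (1.6) and every $x_0\in x^\dagger+\mathcal N(A)^\perp$ sufficiently close to $x^\dagger$ if and only if $\lambda\le1$.*

**Proof.** For $\lambda\le1$, condition (3.1) holds, and (3.2) is achieved by reducing $\rho$. For $\lambda>1$, the truncation is never active along the divergent sequences of Theorem 2.3 ■

## 4. A parameter estimation problem

Let $U$ be a smooth bounded domain in $\mathbb R^2$ or $\mathbb R^3$, and let $f\in L^2(U)$ and $g\in H^{3/2}(\partial U)$. Consider the identification of the coefficient $a$ in

$$-\Delta u+au=f\ \text{ in }U,\qquad u=g\ \text{ on }\partial U$$

from measurements of $F(a)=u(a)$, with $X=Y=L^2(U)$. Suppose that $a^\dagger\ge0$ and that $u(a)$ is uniformly bounded below by a positive constant for $a$ near $a^\dagger$.

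According to [16, Section 3], near $a^\dagger$ we have

$$F'(\tilde a)=R_{\tilde a}(a)F'(a),\qquad \|R_{\tilde a}(a)-I\|\le C\|\tilde a-a\|,$$

and $a_0-a^\dagger\in\mathcal R(A^*)$ is equivalent to $(a_0-a^\dagger)/u(a^\dagger)\in H^2\cap H_0^1$. The displayed relations imply (1.6) with the constant $C(1+C\rho)$. Since $A$ is injective, Theorem 3.3 shows that the method (1.7) with $\lambda=1$ is a regularization method for every $\tau>1$ and all $a_0$ sufficiently close to $a^\dagger$. Under the stated smoothness condition its error is $O(\sqrt\delta)$.

We do not know whether the untruncated method can diverge for this particular equation. By Theorem 2.3, its convergence cannot be deduced from range invariance, the tangential cone condition, convexity and a source condition alone.

## References

[1] Alifanov, O. M.: *Inverse Heat Transfer Problems*. Berlin: Springer 1994.

[2] Crowder, H. and P. Wolfe: *Linear convergence of the conjugate gradient method*. IBM J. Res. Develop. 16 (1972), 431–433.

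[3] Das Gupta, S., Freund, R. M., Sun, X. A. and A. Taylor: *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*. arXiv:2301.01530.

[4] Fletcher, R. and C. M. Reeves: *Function minimization by conjugate gradients*. Comput. J. 7 (1964), 149–154.

[5] Gao, J., Lu, X. and L. Tian: *Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems*. arXiv:2611.33677.

[6] Gilbert, J. C. and J. Nocedal: *Global convergence properties of conjugate gradient methods for optimization*. SIAM J. Optim. 2 (1992), 21–42.

[7] Gilyazov, S. F.: *Iterative solution methods for inconsistent linear equations with nonself-adjoint operators*. Moscow Univ. Comp. Math. Cyb. 1 (1977), 8–13.

[8] Hanke, M.: *Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems*. Numer. Funct. Anal. Optim. 18 (1997), 971–993.

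[9] Hanke, M., Neubauer, A. and O. Scherzer: *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*. Numer. Math. 72 (1995), 21–37.

[10] Hofmann, B.: *Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators*. Math. Methods Appl. Sci. 29 (2006), 351–371.

[11] Hu, Y. F. and C. Storey: *Global convergence result for conjugate gradient methods*. J. Optim. Theory Appl. 71 (1991), 399–405.

[12] Hubmer, S. and R. Ramlau: *Nesterov's accelerated gradient method for nonlinear ill-posed problems with a locally convex residual functional*. Inverse Problems 34 (2018), 095003.

[13] Jin, Q.: *Convergence rates of Landweber-type methods for inverse problems in Banach spaces*. arXiv:2411.09113.

[14] Karimi, S. and S. Vavasis: *A single potential governing convergence of conjugate gradient, accelerated gradient and geometric descent*. arXiv:1712.09498.

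[15] Nemirovskii, A. S.: *The regularizing properties of the adjoint gradient method in ill-posed problems*. USSR Comput. Math. Math. Phys. 26 (1986), No. 2, 7–16.

[16] Neubauer, A. and O. Scherzer: *A convergence rate result for a steepest descent method and a minimal error method for the solution of nonlinear ill-posed problems*. Z. Anal. Anwend. 14 (1995), 369–377.

[17] Polak, E. and G. Ribière: *Note sur la convergence de méthodes de directions conjuguées*. Rev. Française Informat. Recherche Opérationnelle 3 (1969), No. 16, 35–43.

[18] Polyak, B. T.: *The conjugate gradient method in extremal problems*. USSR Comput. Math. Math. Phys. 9 (1969), No. 4, 94–112.

[19] Powell, M. J. D.: *Restart procedures for the conjugate gradient method*. Math. Programming 12 (1977), 241–254.

[20] Powell, M. J. D.: *Nonconvex minimization calculations and the conjugate gradient method*. Lect. Notes Math. 1066 (1984), 122–141.

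[21] Rieder, A.: *Inexact Newton regularization using conjugate gradients as inner iteration*. SIAM J. Numer. Anal. 43 (2005), 604–622.
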